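# The Limits of Snapshot Discrepancies in Dynamic Non-IID Transfer Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds for dynamic graphs measure distribution shift one snapshot at a time, whereas the models they motivate attend over a node's whole history. We ask how far such bounds can be strengthened by comparing $k$ snapshots jointly. We consider one softmax self-attention head followed by time averaging and a 1-Lipschitz readout, under a bounded Lipschitz loss. Values lie in the unit ball of $\mathbb R^d$, and attention weights differ by a factor of at most $\Lambda$. Suppose that, on every set of $k$ timestamps, the source and target laws of labeled node histories are within total variation $\delta$. Let $\ell=\min\{k,\log(e/\delta)\}$. For horizons $T\ge Ck\ell$ and graphs of unrestricted size, we prove that the worst-case difference between target and source error is, up to absolute constants,

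$$\delta+\min\left\{1,\ \sqrt{\frac{\Lambda}{k}},\ \Big(\frac{\Lambda}{k\ell}\Big)^{1/4},\ \sqrt{\frac{d\Lambda}{k\ell}}\right\}.$$

In the lower bound, all source and target snapshots are isomorphic, so the dynamic Wasserstein distance of Wang et al. (2024) is zero. The matching upper bound holds for every $T$.

## 1. Introduction

Labels are often plentiful on one evolving graph and scarce on another. Wang et al. (2024) bound the error on the newest target graph by past errors and a dynamic Wasserstein distance $\tilde W_p$. They use this bound to motivate EvoluNet, which embeds each snapshot, applies self-attention across time, and averages the outputs.

The bound and the model use different information. The distance $\tilde W_p$ depends on the distribution of nodes within each snapshot. Attention also depends on how one node's states at different times are related. The natural improvement is a discrepancy that examines several snapshots together. We therefore ask: *if source and target agree, exactly or approximately, on every $k$ snapshots, how different can their errors be under temporal attention?*

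There are three challenges.

*C1. Lower Bound:* The example must hide its shift from every $k$ snapshots while keeping it visible to a Lipschitz predictor.

*C2. Joint Dependence:* Known sharp rates cover scalar averages and symmetric Boolean functions. Here the dimension, the attention weights and the tolerance interact.

*C3. Optimality:* Subsampling a history gives a guarantee of order $\delta+\sqrt{\Lambda/k}$, which is not always the best possible.

We answer the question up to absolute constants, for one attention head and sufficiently long horizons. Our example uses only matchings that switch on and off. It shows that extending the bound of Wang et al. to temporal attention requires an additional term, and it identifies the smallest such term that $k$-snapshot comparisons allow. Under exact agreement, a gap of at most $\varepsilon$ requires

$$k\asymp\sqrt\Lambda\,\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}$$

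snapshots for small $\varepsilon$, and this many suffice. The requirement is exponential in the range $\log\Lambda$ of the attention scores.

## 2. Preliminary

Table 1 lists the notation. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $\asymp$ for equality up to such constants. Vector norms are Euclidean unless marked.

*Table 1. Symbols and notations.*

| Symbol | Description |
|---|---|
| $T$ | number of snapshots |
| $x=(x_1,\dots,x_T)$, $y$ | history and label of a node |
| $d$, $\Lambda$ | value dimension and attention weight ratio |
| $k$, $\delta$ | number of snapshots compared, and tolerance |
| $\ell$ | $\min\{k,\log(e/\delta)\}$, equal to $k$ when $\delta=0$ |
| $g$ | $\sqrt{k\ell/\Lambda}$ |
| $\Delta$ | $\min\{1,\sqrt{\min(d,\ell,g)}/g\}$, the minimum displayed in the abstract |

**Dynamic Transfer Learning on Graphs.** A dynamic graph is a sequence of snapshots on a common finite node set. Wang et al. (2024, Theorem 1) state a bound of the form

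$$\epsilon_{tgt}^{(T+1)}(h)\le\frac12\min_{i\le T}\big(\hat\epsilon_{src}^{(i)}(h)+\hat\epsilon_{tgt}^{(i)}(h)\big)+\frac{3T}{2}\tilde W_p+\text{complexity and sampling terms}.\tag{1}$$

Here $\tilde W_p$ is a constant times the largest graph subtree discrepancy (Wu et al., 2023) between consecutive snapshots or between the two initial snapshots. We use only that $\tilde W_p=0$ when all snapshots are isomorphic.

**Temporal Attention.** The token $x_i$ of a node consists of the timestamp $i$ and the node's Weisfeiler–Lehman subtree in snapshot $i$, at any fixed depth of at least one. The class $\mathcal H(d,\Lambda)$ consists of the predictors

$$h(x)=f(\mathbf z(x)),\qquad \mathbf z(x)=\frac1T\sum_{i=1}^T\frac{\sum_{j=1}^TA(x_i,x_j)\,\mathbf v(x_j)}{\sum_{j=1}^TA(x_i,x_j)}.$$

The maps $A$ and $\mathbf v$ are arbitrary subject to $A\in[1/\Lambda,1]$, $\mathbf v\in\mathbb R^d$ and $\|\mathbf v\|\le1$. The readout $f$ is 1-Lipschitz. This covers every softmax head whose scores lie in an interval of length $\log\Lambda$, with any snapshot encoder and time encoding. It abstracts EvoluNet's attention and averaging steps, leaving out its random-walk contexts.

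The loss $\mathcal L$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction. The errors $\epsilon_{src}(h)$ and $\epsilon_{tgt}(h)$ are the averages of $\mathcal L(h(x),y)$ over the nodes of each graph.

**Definition 1 ($k$-Snapshot Discrepancy).** $\mathrm{TV}_k$ is the maximum, over sets $I$ of at most $k$ timestamps, of the total variation distance between the source and target laws of $((x_i)_{i\in I},y)$ at a uniformly random node.

**Problem 1. Transfer from $k$-Snapshot Agreement**

**Given:** $k,d\ge1$, $\Lambda\ge1$ and $\delta\in[0,1]$.

**Find:** The largest value of $\epsilon_{tgt}(h)-\epsilon_{src}(h)$ over $h\in\mathcal H(d,\Lambda)$ and dynamic graphs with $\mathrm{TV}_k\le\delta$.

## 3. Model

We first state the results and then describe the hard instance.

### 3.1. Theoretical Analysis

The lower bound rests on two distributions of binary histories. For these, a token is a timestamp together with a bit.

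**Lemma 1 (Hard Histories).** *For every $T\ge Ck\ell$ there are laws $\nu_0,\nu_1$ on $\{0,1\}^T$ and a $[0,1]$-valued $h\in\mathcal H(d,\Lambda)$ such that:*

1. *All $2T$ one-bit marginals of $\nu_0$ and $\nu_1$ are equal.*
2. *On any $k$ coordinates, the two laws are within total variation $e^{-\ell}$. They coincide there if $\ell=k$.*
3. *$\mathbb E_{\nu_1}h-\mathbb E_{\nu_0}h\ge c\Delta$.*

The upper bound approximates the loss by an average of functions of $k$ tokens. These functions may be large and of either sign.

**Lemma 2 (Signed Subsampling).** *Fix $T$, maps $A,\mathbf v$ as above, and a 1-Lipschitz $\varphi:\mathbb R^d\to[0,1]$. Let $I_1,\dots,I_k$ be independent uniform timestamps. There is a function $\kappa$ with $|\kappa|\le1+C\Delta e^{\ell}$ such that, for every history $x$,*

$$\big|\mathbb E\,\kappa(x_{I_1},\dots,x_{I_k})-\varphi(\mathbf z(x))\big|\le C\Delta.$$

Together, the lemmas solve Problem 1 for long horizons.

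**Theorem 1.** *Let $k,d\ge1$ be integers, $\Lambda\ge1$ and $\delta\in[0,1]$.*

*(a) For every $T\ge Ck\ell$ there are source and target dynamic graphs with $\mathrm{TV}_k\le\delta$, and $h\in\mathcal H(d,\Lambda)$, such that*

$$\epsilon_{tgt}(h)-\epsilon_{src}(h)\ge c(\delta+\Delta)$$

*for the loss $\min\{1,|h-y|\}$. The graphs have no attributes, every label is $0$, and all $2T$ snapshots are isomorphic.*

*(b) For every $T$, every pair of dynamic graphs with $\mathrm{TV}_k\le\delta$, every $h\in\mathcal H(d,\Lambda)$ and every loss as in Section 2,*

$$|\epsilon_{tgt}(h)-\epsilon_{src}(h)|\le2\delta+C\Delta.$$

Bound (1) may also use past target errors. Its minimum over time prevents these from repairing the gap.

**Corollary 1.** *For $T\ge Ck\ell$, there are dynamic graphs with $2T$ snapshots, $\tilde W_p=0$ and $\mathrm{TV}_k\le\delta$, and $h\in\mathcal H(d,\Lambda)$, with the following property. If $h$ is applied at each time to the latest $T$ snapshots, with timestamps relative to that window, then*

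$$\epsilon^{(2T)}_{tgt}(h)\ge\frac12\min_{T\le i<2T}\big(\epsilon^{(i)}_{src}(h)+\epsilon^{(i)}_{tgt}(h)\big)+c(\delta+\Delta).$$

*Proof.* Appendix A proves both lemmas, the theorem and the corollary. ∎

**Remarks:**

- **Consequence for (1).** The complexity and sampling terms vanish for the class $\{h\}$ as we take more disjoint copies of the example. An extension of (1) to $\mathcal H(d,\Lambda)$ must therefore add a term of order $\delta+\Delta$, whatever coefficient multiplies $\tilde W_p$. This says nothing against (1) for single-snapshot classifiers.
- **Exact agreement.** For $\delta=0$, we have $\Delta=\min\{1,\Lambda^{1/4}/\sqrt k,\sqrt{d\Lambda}/k\}$. In the example, any $k$ source snapshots are then carried to the corresponding target snapshots by one node bijection. No isomorphism-invariant comparison of $k$ snapshots detects the shift.
- **Approximate agreement.** If $d\ge\ell$ and $k\ge\ell\Lambda$, then $\Delta=\sqrt{\Lambda/k}$, so plain subsampling is optimal.
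- **Mean pooling.** For $\Lambda=1$, the rate is $\delta+\sqrt{\min(d,\ell)/(k\ell)}$. The dependence on dimension saturates at $d=\ell$.
- **Wasserstein discrepancies.** Part (a) also holds with $W_1$ in place of total variation, for any ground metric of diameter at most one. Part (b) is proved for total variation only.

### 3.2. Construction Framework

We may assume $g\ge1$. Otherwise, lower $\Lambda$ to $k\ell$, which shrinks the class and leaves $\Delta=1$. Fix a large absolute constant $K$ and put

$$b=\lfloor\min(d,\ell,g)\rfloor,\qquad D=\lceil K\sqrt{k\ell}/b\rceil,\qquad\theta_*=\Lambda^{-1/2}.$$

Then $D\le2K\sqrt{k\ell}/b$ and $D\theta_*\ge K$. The construction has two modules.

**M1. Hiding a Bit in an Activity Rate.** Let $m=\lfloor D/6\rfloor$ and

$$J(\theta)\propto\left(\frac{\sin(m(\theta-\theta_*)/2)}{\sin((\theta-\theta_*)/2)}\right)^6,$$

normalized to have mean one on the circle. This is a nonnegative trigonometric polynomial of degree at most $D/2-3$.

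For $\chi\in\{0,1\}$, let $\alpha_\chi$ put mass $J(\pi j/D)/D$ at each point $\pi j/D$ with $j\in\mathbb Z_{2D}$ and $j\equiv\chi\pmod 2$. For every trigonometric polynomial $F$, summing roots of unity gives

$$\int F\,d\alpha_\chi=\sum_{j\in\mathbb Z}(-1)^{\chi j}\,\widehat{JF}(jD).\tag{2}$$

In particular, $\alpha_0$ and $\alpha_1$ are probability measures. An angle $\theta$ determines the activity rate $p(\theta)=\sin^2(\theta/2)$. By (2), this rate has the same mean $\bar p$ under both measures.

The rates concentrate at scale $1/\Lambda$. At that scale, attention can give the rare active timestamps a constant share of its weight.

**M2. Spreading the Shift over Blocks.** Let $\mathcal C^\perp\subseteq\mathbb F_2^b$ be an inclusion-maximal linear code whose nonzero words all have weight greater than $b/10$. Let $\mathcal C$ be its dual. A Hamming ball of radius $b/10$ has size $V\le2^{0.47b}$.

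By maximality, the balls around $\mathcal C^\perp$ cover the space, so $|\mathcal C|\le V$. Since $V^2<2^b$, some vector $\chi^*$ has distance greater than $b/10$ from $\mathcal C$.

Form $b$ disjoint blocks of $n=\lfloor T/b\rfloor$ timestamps. Sample a history as follows.

1. Draw $\chi$ uniformly from $\mathcal C$ for $\nu_0$, and from $\mathcal C+\chi^*$ for $\nu_1$.
2. Independently for each block $q$, draw $\theta_q\sim\alpha_{\chi_q}$ and set $p_q=p(\theta_q)$.
3. Fill block $q$ with independent Bernoulli$(p_q)$ bits. Fill the leftover timestamps with independent Bernoulli$(\bar p)$ bits.

A token with bit 1 in block $q$ receives attention weight $1$ and value $\mathbf e_q$. Every other token receives weight $1/\Lambda$ and value $\mathbf 0$. The weights do not depend on the query. The readout is chosen in Appendix A.1.

## 4. Related Work

**Transfer learning.** Wu and He (2022) bound the error for evolving source and target tasks. Wang et al. (2024) combine this approach with the subtree discrepancy of Wu et al. (2023). These discrepancies compare single-time distributions. Zhang et al. (2026) report empirically that graph transformers degrade under temporal shift.

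**Populations of parameters.** The closest statistical results concern learning a distribution of coin biases from $k$ tosses of each of $N$ coins. Tian et al. (2017) obtain the rate $1/k$ for $k=O(\log N)$. Vinayak et al. (2019) obtain $1/\sqrt{k\log N}$ in a range of larger $k$. These rates correspond to our case $d=\Lambda=1$. Li et al. (2015) study mixtures over larger alphabets. Our use of a pilot estimate follows the idea of local moment matching (Han et al., 2018).

**Bounded indistinguishability.** Bogdanov et al. (2016) relate indistinguishability to approximate degree. The factor $\sqrt\Lambda$ reflects the approximate degree of OR (Nisan and Szegedy, 1994). Bogdanov et al. (2019) and Huang and Viola (2022) give tradeoffs between order and tolerance for symmetric Boolean functions. Our one-block estimate (3) is an analogue of Theorem 1.2 in the former paper, and the use of code cosets is classical. To our knowledge, the joint rate in Theorem 1 is new, including its dependence on $d$ and $\delta$ when $\Lambda=1$.

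**Quantum estimation.** Cornelissen et al. (2022) obtain the rate $\min\{k^{-1/2},\sqrt d/k\}$, up to logarithms, for estimating a mean with $k$ quantum queries. Through the polynomial method (Beals et al., 2001), this gives our upper bound for $\delta=0$ and $\Lambda=1$ up to logarithms. Query lower bounds do not in general produce indistinguishable distributions, so they do not give part (a).

Our proof of Lemma 2 adapts three ideas from this literature: Fourier readout (Jordan, 2005), decomposition into levels (Montanaro, 2015), and amplified rejection sampling (Ozols et al., 2013). We carry them out with polynomials and track coefficient sizes, which is necessary when $\delta>0$.

## 5. Conclusion

For one attention head with time averaging and $T\ge Ck\ell$, agreement on $k$ snapshots controls the transfer gap to order $\delta+\Delta$ and no further. The result is a worst-case statement. The hard graphs may be very large, the predictor is constructed rather than trained, and the constants are not intended for short benchmark sequences. A discrepancy computed on the pooled output and the label sees the whole history and is outside the lower bound. Stacked attention layers and sharp rates for shorter horizons remain open.

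## References

- Beals, Buhrman, Cleve, Mosca, de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.
- Bogdanov, Ishai, Viola, Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- Bogdanov, Mande, Thaler, Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
- Cornelissen, Hamoudi, Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- Han, Jiao, Weissman. Local moment matching. *COLT*, 2018.
- Huang, Viola. Approximate degree, weight, and indistinguishability. *ACM ToCT*, 2022.
- Jordan. Fast quantum algorithm for numerical gradient estimation. *PRL*, 2005.
- Li, Rabani, Schulman, Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
- Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
- Nisan, Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
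- Ozols, Roetteler, Roland. Quantum rejection sampling. *ACM ToCT*, 2013.
- Tian, Kong, Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- Vinayak, Kong, Valiant, Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Wang et al. EvoluNet: Advancing dynamic non-IID transfer learning on graphs. *ICML*, 2024.
- Wu, He. A unified meta-learning framework for dynamic transfer learning. *IJCAI*, 2022.
- Wu, He, Ainsworth. Non-IID transfer learning on graphs. *AAAI*, 2023.
- Zhang, Zhao, Zeng, Huang. Attention dispersion in dynamic graph transformers. arXiv:2605.16112, 2026.

## A. Algorithm Analysis

### A.1. Proof of Lemma 1

We use the construction of Section 3.2. Every bit has mean $\bar p$, which proves property 1.

**One block.** Let $P_\chi^u$ be the law of $u$ bits from a block with parity $\chi$. Write $\tau(u)$ for the total variation distance between $P_0^u$ and $P_1^u$.

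For a test $\phi$ of these bits with $|\phi|\le1$, the function $F(\theta)=\mathbb E[\phi\mid\theta]$ is a trigonometric polynomial of degree at most $u$. By (2), $\tau(u)=0$ whenever $u\le D/2$.

For general $u$, note that $|p(\theta+it)|+|1-p(\theta+it)|=\cosh t$. The binomial expansion therefore gives $|F(\theta+it)|\le(\cosh t)^u$. Also, the mean of $|J(\theta+it)|$ is at most $e^{D|t|/2}$, because the integral means of an algebraic polynomial increase with the radius. Shifting the contour gives, for $t>0$,

$$|\widehat{JF}(jD)|\le e^{-|j|Dt}e^{Dt/2}(\cosh t)^u.$$

Summing over odd $j$ in (2) and using $\cosh t\le e^{t^2/2}$, we obtain

$$\tau(u)\le4\exp(ut^2/2-Dt/2)\qquad\text{if }Dt\ge1.\tag{3}$$

**All blocks.** Fix $k$ coordinates, of which $k_q$ lie in block $q$. Leftover bits are independent of the rest and have the same law in both domains, so we ignore them. Write

$$P_\chi^u=\tfrac12(P_0^u+P_1^u)+(-1)^\chi\,\tfrac12(P_0^u-P_1^u).$$

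The first summand has $\ell_1$ norm $1$, and the second has $\ell_1$ norm $\tau(u)$. Expand the product over blocks and average over either coset of $\mathcal C$. Only terms indexed by $w\in\mathcal C^\perp$ survive, and the term $w=0$ is common to both laws. The total variation distance is thus at most

$$\sum_{w\in\mathcal C^\perp\setminus\{0\}}\ \prod_{q:w_q=1}\tau(k_q).\tag{4}$$

Each such $w$ has weight greater than $b/10$. Take $t=bD/(20k)$, so that $Dt\ge K^2\ell/(20b)\ge1$. By (3), the sum is at most

$$8^b\exp\Big(\frac{kt^2}2-\frac{bDt}{20}\Big)=8^b\exp\Big(-\frac{b^2D^2}{800k}\Big)\le\exp\Big(3\ell-\frac{K^2\ell}{800}\Big)\le e^{-\ell}.$$

If $\ell=k$, the support of each $w$ contains a block with $k_q\le10k/b\le D/2$. Every term of (4) then vanishes. This proves property 2.

**Separation of rates.** Before normalization, $J$ has integral at least $cm^5$, while $J(\theta)\sin^4((\theta-\theta_*)/2)$ has integral at most $2\pi m$. The latter function has degree less than $D$. Represent angles within $\pi$ of $\theta_*$. Then (2) gives

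$$\int(\theta-\theta_*)^4\,d\alpha_\chi\le C/D^4\le C\theta_*^4/K^4.\tag{5}$$

Call a block *good* if $|\theta_q-\theta_*|\le\theta_*/2$. Call $\mathbf p=(p_1,\dots,p_b)$ *typical* if at most $b/20$ blocks are not good and $\|\mathbf p\|\le\sqrt b/\Lambda$.

Since $p(\theta)\le\theta^2/4$, (5) gives $\mathbb Ep_q^2\le1/(10\Lambda^2)$ for large $K$. By (5) and Markov's inequality, $\mathbf p$ is typical with probability at least $0.85$ in either domain.

The function $p$ is even and increasing on $[0,\pi]$. Its derivative is at least $c\theta_*$ on $[\theta_*/4,2\theta_*]$. Hence a good rate differs by at least $c\theta_*/D$ from every rate of the opposite parity.

Source and target parity vectors differ in more than $b/10$ blocks. Any typical source vector $\mathbf p$ and typical target vector $\mathbf p'$ therefore satisfy

$$\|\mathbf p-\mathbf p'\|\ge4r,\qquad r=c_1\sqrt b\,\theta_*/D,$$

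for an absolute constant $c_1\le1$. Note that $r\le\sqrt b/\Lambda$.

Let $\hat{\mathbf p}$ be the vector of observed block frequencies. Given a typical $\mathbf p$,

$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|^2\le\|\mathbf p\|_1/n\le b\theta_*^2/n\le r^2/10.$$

The last inequality needs $n\ge10D^2/c_1^2$, which follows from $T\ge Ck\ell$. So in either domain, with probability at least $3/4$, $\mathbf p$ is typical and $\|\hat{\mathbf p}-\mathbf p\|\le r$. Call this event $E$.

**Separation of outputs.** Put $\mathbf u=\Lambda n\hat{\mathbf p}/T$. The attention output is

$$\mathbf z=\mathbf u/H,\qquad H=1+(1-1/\Lambda)\|\mathbf u\|_1,$$

and so $1/H=1-(1-1/\Lambda)\|\mathbf z\|_1$.

On $E$, we have $\|\mathbf z\|\le\|\mathbf u\|\le2/\sqrt b$ and $H\le3$. For two outcomes in $E$, it follows that $|H-H'|\le9\sqrt b\,\|\mathbf z-\mathbf z'\|$, and hence

$$\|\mathbf u-\mathbf u'\|\le H\|\mathbf z-\mathbf z'\|+|H-H'|\,\|\mathbf z'\|\le21\|\mathbf z-\mathbf z'\|.$$

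If one outcome is from the source and the other from the target, then

$$\|\mathbf u-\mathbf u'\|\ge\frac{\Lambda}{2b}\cdot2r\ge\frac{c_1\sqrt b}{2Kg}.$$

Thus the sets $S_0,S_1$ of source and target outputs on $E$ are at distance at least $c_2\Delta$, where $c_2\le1$ is absolute. Choose $f(\mathbf z)=\min\{c_2\Delta,\operatorname{dist}(\mathbf z,S_0)\}$. Then $\mathbb E_{\nu_0}h\le c_2\Delta/4$ and $\mathbb E_{\nu_1}h\ge3c_2\Delta/4$. This proves property 3. ∎

### A.2. Proof of Lemma 2

If $g\le1$, take $\kappa=0$. Assume from now on that $g>1$, so $\Delta=\sqrt{\min(d,\ell,g)}/g\ge1/g$. Put

$$n_0=\lfloor k/\ell\rfloor,\quad\lambda=\Lambda/n_0,\quad N=\lceil1/\lambda\rceil,\quad\sigma=N^{-1/2},\quad B=\max\{1,\sqrt\lambda\}.$$

These satisfy

$$\sigma B\asymp\sqrt\lambda\asymp\ell/g,\qquad\ell/B\asymp\min(\ell,g).\tag{6}$$

**Step 1: A measure of cost.** Say that a map $F$ from histories to a normed space has *cost at most $m$* if

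$$F(x)=\mathbb E\,\kappa(x_{I_1},\dots,x_{I_n})\quad\text{for some }n\le mn_0\text{ and some }\kappa\text{ with }\|\kappa\|\le e^m.$$

The $I_j$ are independent uniform timestamps. A *procedure* is a map from histories to probability measures on a set of outcomes. Its $\kappa$ may take values in signed measures, normed by total absolute mass. We use three rules.

- **(R1)** Costs add under products, and under running one procedure after another, even adaptively. To see this, use fresh indices and multiply the norm bounds. Post-processing an outcome adds no cost.
- **(R2)** Suppose $U$ is scalar with cost $m\ge1$, and $Q$ has degree $q$ with $|Q|\le1$ on $[0,1]$. Then $Q(U)$ has cost at most $4qm$. Indeed, Bernstein's ellipse inequality bounds $Q$ by $6^q$ on the unit circle. Its coefficients therefore have absolute sum at most $(q+1)6^q\le e^{3q}$.
- **(R3)** A map of cost $m$ into subprobability measures becomes a procedure of cost at most $m+2$ by assigning the missing mass to a failure outcome.

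**Step 2: Sampling from attention.** Fix a query token $u$. Let $\pi_u$ be the law of $\mathbf v(x_j)$ when $j$ is drawn with probability proportional to $A(u,x_j)$.

Rejection sampling proposes uniform timestamps $j$ and accepts each with probability $A(u,x_j)$. With $n$ proposals, its output has the subprobability law $S\pi_u$, where $S=S(x)\ge1-e^{-n/\Lambda}$. We define an *attempt*, which succeeds with probability at least $1/2$ and has output law $\pi_u$ given success.

If $\lambda\le1$, an attempt is rejection sampling with $\lceil\Lambda\rceil$ proposals. Including the query, it reads at most $3\Lambda$ tokens, and its $\kappa$ has norm one.

If $\lambda>1$, use $n_0$ proposals. Then $S\ge1/(2\lambda)$, and both $S$ and $S\pi_u$ have cost one. With $q=\lceil2\sqrt\lambda\rceil$, define a polynomial of degree $q-1$ by

$$Q(\sin^2\theta)=1-\frac{\sin^2(q\theta)}{q^2\sin^2\theta}.$$

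It satisfies $Q(0)=0$, $0\le Q\le1$ on $[0,1]$, and $Q(S)\ge1/2$. The measure $Q(S)\pi_u=(Q(S)/S)\cdot S\pi_u$ has cost $O(q)$ by the coefficient bound in (R2). Applying (R3) gives an attempt of cost $O(B)$.

A *draw* reads a uniformly random query token and repeats attempts until one succeeds. Successive draws are independent, lie in the unit ball, and have mean $\mathbf z=\mathbf z(x)$. In both cases, making draws for at most $aN$ attempts has cost $O(aB)$. For integers $a,n\ge1$, Hoeffding's inequality gives

$$\Pr(n\text{ draws need more than }8an\text{ attempts})\le e^{-2an}.\tag{7}$$

Define the *pilot* $\mathbf c$ of size $n$ to be the mean of $n$ draws, or $\mathbf 0$ if these need more than $8n$ attempts. Then

$$\mathbb E\|\mathbf c-\mathbf z\|^2\le1/n+e^{-2n}\le2/n.\tag{8}$$

**Step 3: Refining the pilot.** We prove the following claim.

> For fixed $\mathbf c$ and $t\ge1$, there is a procedure of cost $O(tB)$ with this property. Whenever $\|\mathbf z-\mathbf c\|\le\sigma$, its output is within $5\sigma\sqrt d/t$ of $\mathbf z$ with probability at least $3/4$.

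Let $\bar Y$ be the mean of $N$ draws. Put $W=(\bar Y-\mathbf c)/\sigma$ and $\mathbf w=\mathbb EW=(\mathbf z-\mathbf c)/\sigma$. Let $M$ be the number of attempts used, divided by $8N$ and rounded up.

For $\xi\in\mathbb R^d$ and each index $\iota=(a,j,\pm)$ with integers $a,j\ge1$, define

$$U_\iota(\xi)=\mathbb E\big[\mathbf 1\{M=a\}\,\operatorname{clip}(\pm\langle\xi,W\rangle-j+1)\big],$$

where clip is the projection onto $[0,1]$. As a function of $x$, $U_\iota(\xi)$ lies in $[0,1]$ and has cost $O(aB)$, since it depends on at most $8aN$ attempts. Moreover,

$$\langle\xi,\mathbf w\rangle=\sum_\iota\pm U_\iota(\xi).$$

Suppose that $\|\mathbf w\|\le1$, and let $\xi$ be standard Gaussian. McDiarmid's inequality gives $\Pr(\|W\|\ge2+u)\le e^{-u^2/2}$. Consequently $\Pr(|\langle\xi,W\rangle|\ge u)\le Ce^{-cu}$. By (7) and Cauchy–Schwarz,

$$\mathbb E_\xi U_\iota(\xi)\le\mu_\iota:=Ce^{-c(a+j)}.\tag{9}$$

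Put $\eta_\iota=\eta\mu_\iota^{1/4}$ and $p_\iota=\mu_\iota/\eta_\iota$. Choose the absolute constant $\eta$ so that $3\sum_\iota\eta_\iota\le1/200$. The function

$$\theta\mapsto\exp\big(\pm it\min\{\sin^2(\theta/2),p_\iota\}\big)$$

is even and $t\sqrt{p_\iota}$-Lipschitz. Convolve it with a Jackson kernel, which is even and nonnegative, and substitute $u=\sin^2(\theta/2)$. This gives a polynomial $Q_\iota$ with $|Q_\iota|\le1$ on $[0,1]$ and

$$|Q_\iota(u)-e^{\pm itu}|\le\eta_\iota\ \text{ for }u\in[0,\min(p_\iota,1)],\qquad\deg Q_\iota\le\frac{Ct\sqrt{p_\iota}}{\eta_\iota}=O(t\mu_\iota^{1/8}).$$

When $\pi t\sqrt{p_\iota}\le\eta_\iota$, we take $Q_\iota\equiv1$. This covers all but finitely many indices. Define

$$\psi_x(\xi)=\prod_\iota Q_\iota(U_\iota(\xi)).$$

For every $x$, we have $|\psi_x|\le1$. By (R1) and (R2), its cost is $O(tB\sum_\iota a\mu_\iota^{1/8})=O(tB)$, uniformly in $\xi$.

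By (9) and Markov's inequality, each factor differs from $e^{\pm itU_\iota}$ by at most $3\eta_\iota$ on average over $\xi$. All factors have modulus at most one, so their errors add. Hence

$$\mathbb E_\xi\big|\psi_x(\xi)-e^{it\langle\xi,\mathbf w\rangle}\big|^2\le2\cdot3\sum_\iota\eta_\iota\le1/100.\tag{10}$$

Let $\gamma$ be the standard Gaussian density, and let $\Psi_x$ be the unitary Fourier transform of $\sqrt\gamma\,\psi_x$. By Plancherel's theorem, $x\mapsto\Psi_x\in L^2$ has cost $O(tB)$, and $\|\Psi_x\|_2\le1$. Multiplication $L^2\times L^2\to L^1$ has norm one. Thus $|\Psi_x(\mathbf u)|^2d\mathbf u$ is a subprobability measure of cost $O(tB)$.

Complete this measure to a procedure by (R3). Output $\mathbf c+\sigma\mathbf u/t$, or $\mathbf c$ on failure.

If $\psi_x$ were exactly $e^{it\langle\xi,\mathbf w\rangle}$, the law of $\mathbf u$ would be $\mathcal N(t\mathbf w,I/4)$. That law gives mass at least $0.99$ to the ball of radius $5\sqrt d$ around $t\mathbf w$. By (10) and the triangle inequality in $L^2$, the actual mass is at least $(\sqrt{0.99}-0.1)^2>3/4$. This proves the claim.

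**Step 4: Controlling the expected error.** For each integer $s\ge1$, we construct a procedure of cost at most $C_0sB$, where $C_0\ge1$ is absolute. It returns the pilot $\mathbf c$ of size $sN$ and an estimate $\hat{\mathbf z}$ satisfying

$$\|\hat{\mathbf z}-\mathbf c\|\le18\sigma\ \text{ for every outcome},\qquad\mathbb E\|\hat{\mathbf z}-\mathbf z\|\le\frac{C\sigma\sqrt{\min(s,d)}}{s}.\tag{11}$$

If $s\le25d$, take $\hat{\mathbf z}=\mathbf c$ and apply (8).

Otherwise, put $\varepsilon_j=2^j\cdot5\sigma\sqrt d/s$. Let $L$ be the first index with $\varepsilon_L\ge\sigma$, so that $\varepsilon_L<2\sigma$. For $0\le j<L$, run Step 3 independently $C(j+1)$ times with $t=s2^{-j}\ge1$. The total cost is $O(sB)$.

At level $j$, let $\hat{\mathbf z}_j$ be the first output that has more than half of the outputs within distance $2\varepsilon_j$. Use $\mathbf c$ if there is no such output, and set $\hat{\mathbf z}_L=\mathbf c$. Given $\|\mathbf c-\mathbf z\|\le\sigma$, Hoeffding's inequality shows that $\|\hat{\mathbf z}_j-\mathbf z\|\le3\varepsilon_j$ with probability at least $1-4^{-j-1}$.

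Return $\hat{\mathbf z}=\hat{\mathbf z}_{j^*}$, where $j^*$ is the least index such that

$$\|\hat{\mathbf z}_i-\hat{\mathbf z}_{i+1}\|\le9\varepsilon_i\quad\text{for all }j^*\le i<L.$$

Summing these inequalities gives the first part of (11).

If $\|\mathbf c-\mathbf z\|\le\sigma$ and all levels from $j$ onward are accurate, then $j^*\le j$ and the error is at most $12\varepsilon_j$. The conditional probability of a larger error is at most $4^{-j}$. The conditional expected error is therefore $O(\varepsilon_0)$.

If $\|\mathbf c-\mathbf z\|>\sigma$, the error is at most $19\|\mathbf c-\mathbf z\|^2/\sigma$. By (8), this contributes at most $38\sigma/s$ to the expectation. Thus (11) holds.

**Step 5: Choosing the budget.** Let $s=\lfloor\ell/(2C_0B)\rfloor$, and suppose first that $s\ge1$. The procedure has cost at most $\ell/2$, so its representation uses at most $k$ indices. By (6), $s\asymp\min(\ell,g)$ and $\sigma/s\asymp1/g$. Hence (11) gives

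$$|\mathbb E\varphi(\hat{\mathbf z})-\varphi(\mathbf z)|\le C\Delta.$$

It remains to bound the function $\kappa$ representing $\mathbb E\varphi(\hat{\mathbf z})$. If $\lambda>1$, then $\sigma=1$ and $|\kappa|\le\sigma e^{\ell/2}$. If $\lambda\le1$, write

$$\mathbb E\varphi(\hat{\mathbf z})=\mathbb E\varphi(\mathbf c)+\mathbb E[\varphi(\hat{\mathbf z})-\varphi(\mathbf c)].$$

The pilot now uses only ordinary sampling, so the first term has a representation bounded by $1$. By the first part of (11), the second has a representation bounded by $18\sigma e^{\ell/2}$. Since $s\le\ell\le e^{\ell/2}$, in both cases

$$|\kappa|\le1+18e^{\ell}\sigma/s\le1+C\Delta e^\ell.$$

Finally, suppose that $s=0$. If $\lambda>1$, then (6) gives $g=O(1)$, and $\kappa=0$ suffices. If $\lambda\le1$, then $\ell=O(1)$ and $\sqrt{\Lambda/k}=O(\Delta)$. Use the pilot of size $\lfloor k/(24\Lambda)\rfloor$, or $\mathbf c=\mathbf 0$ if this size is zero. It reads at most $k$ tokens by ordinary sampling. By (8), $\mathbb E\varphi(\mathbf c)$ is within $C\sqrt{\Lambda/k}$ of $\varphi(\mathbf z)$. ∎

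### A.3. Proof of Theorem 1 and Corollary 1

**Part (a).** Start from Lemma 1. Consider the pairs of laws satisfying property 1 and, when $\ell=k$, having equal $k$-bit marginals. These pairs form a rational polytope, in which rational points are dense. When $\ell<k$, we have the strict inequality $e^{-\ell}<\delta$. We may therefore make all probabilities rational while keeping property 1, the tolerance $\delta$, and a gap of at least $c\Delta$.

Using a common denominator, represent each law by a finite list of histories. For each entry, create two nodes, and join them in snapshot $i$ exactly when bit $i$ is 1. Give every node the label $0$.

Each snapshot is a matching together with isolated nodes. By property 1, all snapshots have the same number of edges, so they are isomorphic. A node's subtree determines its bit and is determined by it. Hence $\mathrm{TV}_k\le\delta$, and the error gap is at least $c\Delta$.

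A second example supplies the term $\delta$ when $\delta>0$. In the source, use independent fair bits. In the target, do the same, except that with a rational probability $\delta'\in[\delta/2,\delta]$ all bits equal a single fair bit. The one-bit marginals agree, and $\mathrm{TV}_k\le\delta$.

Use uniform attention, values $\pm\mathbf e_1$ according to the bit, and $f(\mathbf z)=\|\mathbf z\|$. The source error is at most $T^{-1/2}\le1/2$, so the gap is at least $\delta'/2$. The better of the two examples proves (a).

**Part (b).** For each label $y$, apply Lemma 2 to $\varphi_y(\mathbf z)=\mathcal L(f(\mathbf z),y)$, obtaining $\kappa_y$. For fixed indices $I_1,\dots,I_k$, the source and target expectations of $\kappa_y(x_{I_1},\dots,x_{I_k})$ differ by at most $2\delta(1+C\Delta e^\ell)$. Average over the indices and add the two approximation errors. Since $\delta e^\ell\le e$, the total is at most $2\delta+C\Delta$.

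**Corollary 1.** Let $\nu_0,\nu_1$ be the rational laws used in part (a). Realize $\nu_0\otimes\nu_0$ as the source and $\nu_0\otimes\nu_1$ as the target, each over $2T$ snapshots.

All snapshots are isomorphic, and $\mathrm{TV}_k\le\delta$. At time $T$, both domains have error $\mathbb E_{\nu_0}h$. At time $2T$, the target has error $\mathbb E_{\nu_1}h\ge\mathbb E_{\nu_0}h+c(\delta+\Delta)$. ∎
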